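# Direct genetic effects without measuring the confounders: two matched controls generically suffice under a multiplicative model

Claude

*Autonomous unpublished manuscript*

To decide whether a genetic variant affects a disease other than through an intermediate phenotype, existing methods for matched case-control data require the common causes of phenotype and disease to be measured or matched on. We show that the design can replace this requirement. We assume that genotype is unconfounded within matching strata, and that controls represent their stratum, as they nearly do for a rare disease. We also assume that the causal relative risks are common to all strata, and that the confounders do not modify those of the mediator. For a genotype with $I$ levels and a mediator with $J$ levels, two controls per case then identify all controlled direct effects in generic populations. One control does so if and only if $I>2J$. In this discrete setting we find all unbiased estimating functions and a closed-form estimator that is generically efficient. For arbitrary mediators with bounded relative risks, two cases and two controls determine these effects as completely as matched sets of any size. We also give two structural models in which one case, with two or three controls, is enough.

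## 1. Introduction

A variant associated with both obesity and heart disease may act on the heart through obesity alone, or by other routes as well. Adjusting for obesity does not settle the matter. Any unmeasured cause of both conditions can make a direct effect appear where there is none [1], and the random inheritance of the variant gives no protection against this bias.

Berzuini *et al.* [2], extending Vansteelandt [3], estimate direct effects from matched case-control pairs by G-estimation. They allow the genotype to affect the confounders of mediator and disease, but those confounders must be measured. Regression approaches to mediation in case-control studies also exclude unmeasured confounding [4, 5].

Here we remove that requirement. One control supplies the genotype comparison, as in [2]. A second carries information about the stratum that is independent of this comparison, and so acts as an instrument. Under a multiplicative model, with genotype unconfounded within strata, we determine exactly how many controls are generically needed for a discrete mediator (Theorem 1). We then give conditions for general mediators that do not involve genericity (Theorem 2). Finally, we solve the efficiency problem for discrete data (Theorem 3).

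Identification comes from variation between strata in the effect of genotype on the mediator. This principle is known. It has been used with measured effect modifiers [6, 7, 8], and with the sites of a multisite trial [9]. Building an instrument from the other members of a group is the idea of jackknife instrumental variables [10]. Bibaut *et al.* [11] develop it nonparametrically for many small experiments, and Theorem 2(a) adapts their product of two independent residuals. Other approaches use proxies of the confounder [12], or restrict how it acts on the mediator [13].

The usual matched set offers none of these resources. It contains a single case, its outcomes are fixed by design, and its stratum may be a family or neighbourhood about which nothing is recorded. To our knowledge, identification in this setting, the exact thresholds and the efficiency bound are new.

## 2. Motivating study

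The study analysed in [2] has 1,838 cases of early myocardial infarction. Each was matched to one control on sex, area of origin and profession. The exposure is wild-type homozygosity at rs9939609, in the FTO gene, and the mediator is body mass index. The direct effect was estimated as a relative risk of 0.72, with 95% confidence interval (0.62, 0.84).

The analysis has two steps. The effect of body mass is first estimated by conditional logistic regression, adjusting for genotype, exercise and drinking. It is then removed from the cases, whose genotypes are compared with those of their controls. The first step fails if, say, diet affects both body mass and infarction. We ask what design would make that step unnecessary.

## 3. Controlled direct effects

Let $X$ be a genotype with $I\ge2$ levels, $M$ a mediator or vector of mediators, and $Y$ the disease indicator. Let $W$ denote the stratum, and let $U$ collect the remaining common causes of $M$ and $Y$. Neither $W$ nor $U$ is recorded. As in [2], $\sigma_X=x$ and $\sigma_M=m$ denote interventions. We assume the causal diagram with arrows

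$$
W\to X,U,M,Y;\qquad X\to U,M,Y;\qquad U\to M,Y;\qquad M\to Y .
$$

Its substantive content is that genotype is unconfounded within strata. Some components of $U$ may be affected by genotype. We suppose that $p_w(x)=P(X=x\mid W=w)$ is always positive.

The structural model is

$$
P(Y=1\mid\sigma_X=x,\sigma_M=m,U=u,W=w)=r(x,u,w)\,\rho(x,m), \tag{1}
$$

$$
E\{r(x,U,w)\mid X=x,W=w\}=\kappa(w)>0\quad\text{for all }x. \tag{2}
$$

All three functions are unknown. By G-computation,

$$
P(Y=1\mid\sigma_X=x,\sigma_M=m,W=w)=\kappa(w)\rho(x,m).
$$

The direct effect of changing $x'$ to $x$, controlled at $m$, is therefore the relative risk $\rho(x,m)/\rho(x',m)$.

Equation (1) says that $U$ and $W$ do not modify the relative effect of the mediator. Equation (2) says that $W$ does not modify the direct effect. This is a multiplicative structural mean model [14, 15]. The form $\rho=\exp(\psi x+\gamma m)$ is used in [2], whereas we allow any shape and any interaction between genotype and mediator.

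The function $\rho$ matters only up to a constant factor. We assume that it is bounded away from zero and infinity. Any function $b(x,m)$ with the same property is called a *candidate* for $1/\rho$.

## 4. Identification from a census of each stratum

Suppose first that the law of $(X,M,Y)$ were known in every stratum. For a candidate $b$, put

$$
D_w^{xx'}(b)=E\{Yb(x,M)\mid X=x,W=w\}-E\{Yb(x',M)\mid X=x',W=w\}.
$$

At $b=1/\rho$ both terms equal $\kappa(w)$. Hence $1/\rho$ solves the *census equations*

$$
D_W^{xx'}(b)=0\quad\text{almost surely, for all }x\ne x'. \tag{3}
$$

Conversely, let $b$ be any solution. Form a new model whose confounder is a copy of the natural value of $M$, with

$$
\tilde\rho=1/b,\qquad \tilde r(x,u,w)=\epsilon\, b(x,u)\,P(Y=1\mid X=x,M=u,W=w).
$$

For small $\epsilon>0$ its risks are at most one, and (3) gives (2). It multiplies every observational risk by $\epsilon$. It thus leaves unchanged the law of $(W,X,M)$, both in the population and among the cases. No sample of cases and population controls can exclude a solution of (3), so these equations set the limit for all such designs.

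**EXAMPLE 1:** let $X$ be binary, $M$ bounded and $\rho=\exp(\psi x+\gamma m)$. Given $X=x$ and $W=w$, suppose that $M=A_x(w)+\varepsilon$ and $r=\kappa(w)R$, where the law of $(\varepsilon,R)$ does not depend on $w$. The dependence between $\varepsilon$ and $R$ is arbitrary, and represents the confounding. For $b=\exp(-\psi'x-\gamma'm)$ and $t=\gamma-\gamma'$, equation (3) reads

$$
\exp\{\psi-\psi'+t(A_1-A_0)\}=\frac{E(Re^{t\varepsilon}\mid X=0)}{E(Re^{t\varepsilon}\mid X=1)} .
$$

It determines $(\psi,\gamma)$ exactly when the genetic effect $A_1-A_0$ varies between strata.

**EXAMPLE 2:** let $X$ and $M$ be binary, with $p_w(1)=1/2$. There are three equally common types of person: those with $M=0$, those with $M=X$, and those with $M=1$. Their risks are the same in all strata and are in the ratio $1:2:6$. Neither $X$ nor $M$ affects the disease, so $\rho=1$.

The population risks at $(x,m)=(0,0),(1,0),(0,1),(1,1)$ are in the ratio $1.5:1:6:4$. They fit a log-linear model perfectly, with a spurious direct effect of $2/3$. Now suppose that the vectors of type proportions in the strata span $\mathbb R^3$. Then (3) gives

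$$
b(1,0)=b(0,0),\qquad b(1,1)=b(0,0),\qquad b(1,1)=b(0,1),
$$

which is the correct answer.

## 5. Identification from matched case-control studies

A matched set consists of a randomly chosen case and $k$ controls drawn independently from the case's stratum. Write $V_0=(X_0,M_0)$ for the case and $V_j=(X_j,M_j)$ for the controls. Let $E^*$ denote expectation over such sets.

Our statements are exact when controls are drawn without regard to disease. The law of an unaffected control differs from that of the stratum by at most $P(Y=1\mid W)$ in total variation. With such controls, our sampling model is the rare disease approximation also made in [2].

Define

$$
T^{xx'}(b)=b(X_0,M_0)\,\{1(X_0=x,X_1=x')-1(X_0=x',X_1=x)\}.
$$

Let $h$ be a bounded function of the members other than the case and the first control, and let $\bar h(w)=E(h\mid W=w)$. Members are independent given the stratum, so

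$$
E^*\{T^{xx'}(b)\,h\}=\frac{E\{p_W(x)\,p_W(x')\,D_W^{xx'}(b)\,\bar h(W)\}}{P(Y=1)} . \tag{4}
$$

Every solution of (3), and in particular $1/\rho$, therefore satisfies the *matched equations*

$$
E^*\{T^{xx'}(b)\,h\}=0\quad\text{for all }x\neq x'\text{ and all }h. \tag{5}
$$

With one control, binary $X$ and log-linear $b$, this is the estimating equation of [2]. A second control supplies many more equations, all linear in $b$.

Suppose now that $M$ has $J\ge2$ levels. A stratum is described by $\kappa$, the probabilities $p(x)$ and $p(m\mid x)$, and

$$
s(m\mid x)=E\{r(x,U,w)\,1(M=m)\mid X=x,W=w\}/\kappa(w).
$$

Thus $s(\cdot\mid x)$ is the law of the mediator weighted by susceptibility, and its departure from $p(\cdot\mid x)$ measures the confounding.

Let $\Theta$ be the set of triples $(\kappa,p,s)$ with positive entries and with $\kappa s(m\mid x)\rho(x,m')<p(m\mid x)$ for all $x,m,m'$. The inequality only keeps risks below one. Every point of $\Theta$ occurs: take $M=U$ and $r=\kappa s(u\mid x)/p(u\mid x)$.

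A *population* is a probability distribution on $\Theta$. We call a property *generic* if both of the following are true:

- it holds on an open dense set of populations, in the topology of weak convergence;
- for every sufficiently large $S$, it holds for Lebesgue-almost all populations made up of $S$ kinds of stratum.

**Theorem 1.** *Assume the model of Section 3 and the sampling above, with $I,J\ge 2$ finite and $\rho$ arbitrary.*

*(i) With two controls, generically, the only solutions of (5) are the multiples of $1/\rho$. All controlled direct effects are then identified.*

*(ii) If $I>2J$, the same is true with one control.*

*(iii) If $I\le2J$, then generically one control is not enough. Some other model satisfying the assumptions has the same law of matched pairs and a different controlled direct effect.*

The proof is in Appendix 1. In (i) and (ii), $S\ge IJ$ kinds of stratum suffice. Identification there is global: it holds against all competing populations, generic or not. The condition required is that an observable matrix have rank $IJ-1$, so it can be examined in the data.

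A biallelic marker has $I\le3$. The number of controls it generically needs is therefore exactly two, however many discrete mediators are controlled for.

Genericity cannot simply be dropped. If $s$ varies independently of $(\kappa,p)$, then (5) reduces to $I-1$ equations for every $k$. The next result gives conditions under which nothing is lost relative to a census. It allows continuous mediators.

**Theorem 2.** *Assume the model of Section 3, with $M$ in any measurable space. In each of the following situations, a candidate solves (5) if and only if it solves (3).*

*(a) Each set has two cases and two controls, drawn independently given the stratum.*

*(b) Each set has one case and two controls, and strata differ in their mix of latent types, in the following sense.*

- *$U$ is independent of $X$ given $W$, and the law of $M$ given $(X,U,W)$ does not depend on $W$.*
- *$r(x,u,w)=\kappa_0(w)r_0(u)$, with $r_0>0$.*
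- *The stratum law $\alpha_W$ of $U$ is independent of $\kappa_0(W)$ and the genotype frequencies, taken jointly.*
- *For some $F\in(0,1]$, the types of two members of a random stratum are distributed as one shared draw from $\alpha=E\alpha_W$ with probability $F$, and as two independent draws otherwise.*

*(c) Each set has one case and three controls, and the following hold for each $x$.*

- *The law of $(M,r/\kappa)$ given $X=x$ and $W=w$ depends on $w$ only through an index $A_x(w)$.*
- *Different distributions of this index give different mixture laws of $M$.*

*In (c), two controls suffice if the vector of indices is independent of $\kappa(W)$ and the genotype frequencies, taken jointly.*

The proof is in Appendix 2. None of these conditions limits the strength of the confounding.

The last condition in (b) holds when $\alpha_W$ is Dirichlet with concentration $a$, and then $F=1/(1+a)$. Condition (c) covers Example 1, because the characteristic function of bounded noise has only isolated zeros. In that example, three controls identify $(\psi,\gamma)$ whenever the genetic effect on the mediator varies at all between strata. This is so however it is related to baseline risk and allele frequency.

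## 6. Estimation from matched case-control studies

We return to discrete $M$, with $n$ independent sets of one case and $k\ge1$ controls. The order of the controls is uninformative, so we consider functions symmetric in them. Symmetrizing (5) gives the functions

$$
f=b(X_0,M_0)\sum_{j=1}^k H(X_0,X_j;V_{-j}). \tag{6}
$$

Here $V_{-j}$ lists the controls other than the $j$th. The function $H$ is symmetric in them, and changes sign when its first two arguments are exchanged.

Fix $b=1$ at a reference cell, and let $\theta$ list its other values. Choose a basis for the sums in (6), and let $f_\theta$ be the resulting vector of estimating functions. Its sample mean has the form $\hat a+\hat G\theta$. At the true value $\theta_0$, put

$$
G=E^*(\partial f_\theta/\partial\theta^{\mathsf T}),\qquad \Omega=E^*(f_{\theta_0}f_{\theta_0}^{\mathsf T}).
$$

The matrix $G$ has full column rank exactly when (5) determines $b$ up to scale. Define

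$$
\hat\theta=-(\hat G^{\mathsf T}\hat\Omega^{-1}\hat G)^{-1}\hat G^{\mathsf T}\hat\Omega^{-1}\hat a , \tag{7}
$$

where $\hat\Omega$ is evaluated at the unweighted least squares solution. This is a two-step moment estimator [16].

Such estimators are efficient when the moment equations are the whole model [17]. The point of the next theorem is that the causal model and the stratified sampling generically add no further information.

**Theorem 3.** *Assume the setting of Theorem 1, with any $k\geq1$.*

*(i) A function symmetric in the controls has mean zero in every population with the given $\rho$ if and only if it has the form (6) with $b=1/\rho$.*

*(ii) If $G$ has full column rank, then $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal, with mean zero and variance $(G^{\mathsf T}\Omega^{-1}G)^{-1}$.*

*(iii) Generically, when $G$ has full column rank, no regular estimator has a smaller asymptotic variance.*

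The normal approximation will be poor when strata are nearly alike. An exact test of a hypothesized $b$ is then useful. Retain each set with probability $b(X_0,M_0)/\sup b$. If $b\propto1/\rho$, a retained case has genotype law $p_w$, by (1) and (2). Hence $X_0$ and $X_1$ are exchangeable given $V_2,\dots,V_k$.

Any statistic of these variables can now be referred to its distribution under independent swaps of $X_0$ and $X_1$. Inverting the test gives a confidence set valid for every $n$, whether or not $\rho$ is identified. A related use of resampling appears in [18].

Natural effects can be recovered as well. Suppose that $X$ is binary, that $U$ is unaffected by $X$, and that $r$ does not depend on $x$. Set genotype to $x$, and let the mediator follow its law given $(U,W)$ under $x'$. By (1), the resulting risk in stratum $w$ is

$$
N_w(x,x')=E\{Y\rho(x,M)/\rho(x',M)\mid X=x',W=w\}.
$$

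The calculation that gave (4) shows that

$$
E^*\Big\{1(X_0=x',X_1\ne x')\frac{\rho(x,M_0)}{\rho(x',M_0)}\Big\}=\frac{E\{p_W(0)p_W(1)N_W(x,x')\}}{P(Y=1)} .
$$

Once $\rho$ is identified, ratios of these quantities give the natural direct and indirect relative risks for the population weighted by $p_W(0)p_W(1)$.

## 7. Back to the motivating study

The analysis in [2] has a binary exposure and one control. Take body mass to be recorded on a finite scale. If its confounders are left unrestricted, Theorem 3(i) shows that the second-step equation of [2] is the only unbiased one, up to a constant.

One equation cannot determine both $\psi$ and $\gamma$. Indeed, by Lemma 2 below, in a generic population every $\gamma$ near the truth has a matching $\psi$ that reproduces the law of the pairs exactly. The estimate of 0.72 thus depends on exercise and drinking being an adequate adjustment.

With a second control, this assumption can generically be dropped. Two existing pairs from the same stratum would also serve, by Theorem 2(a). We have not reanalysed the data. The following calculation indicates the price in precision.

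**EXAMPLE 3:** in Example 2, let the type proportions be Dirichlet with $F=1/4$, and use two controls. Take $h=1(X_2=0)(M_2-1/4)$. Equation (4) gives

$$
E^*\{T^{10}(b)h\}=\{b(1,1)-b(0,1)\}/48 .
$$

This single equation shows that there is no direct effect at $m=1$. At $b=1$ the variance of $T^{10}(b)h$ is $13/192$. The estimator (7) of the log direct effect at $m=1$ therefore has asymptotic variance at most $156/n$. For $n=1{,}838$ this bounds the asymptotic standard error by about 0.29. The spurious log relative risk in the population is $-0.41$.

## 8. Discussion

Extra controls are usually recruited for a modest gain in precision. Under the multiplicative model studied here, they change what can be identified. They also make the usual assumption of no unmeasured confounding open to a check, since an estimate that relies on it can be compared with (7).

The first control contributes only a genotype to (5). In a family study that genotype can be simulated from the parents by Mendel's laws, in the spirit of the pseudocontrols of [19]. A phenotyped sibling, affected or not, can supply $h$. If siblings are independent given the family, the equations are then unbiased without a rare disease assumption.

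The method has limits. It requires strata that differ in the relevant way. When they differ little, both sampling error and departures from the assumptions are magnified. It also relies on (1) and (2), which exclude, for example, a mediator whose relative effect depends on the confounder.

Efficiency and natural effects were both raised as open questions in [2]. Our answers concern the present model, and the efficiency result is for discrete data. We have not derived the bound for continuous mediators, or for the narrower model in which the confounders are measured and log-linear.

## Appendix 1: Discrete mediators

Write $v=(x,m)$ and $p(v)=p(x)p(m\mid x)$. For $w=(\kappa,p,s)\in\Theta$, define the array

$$
\ell_w(v_0,\dots,v_k)=\kappa\,p(x_0)\,s(m_0\mid x_0)\prod_{j=1}^kp(v_j).
$$

The law of a matched set is

$$
L=\rho(v_0)\,E\ell_W/P(Y=1). \tag{8}
$$

It is unchanged if every $\kappa$ is multiplied by the same constant. The set $\Theta$ is bounded, and hence so is $\ell_w$.

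**Proof of Theorem 3(i).** Sufficiency follows from (4).

For necessity, we use the classical correspondence between symmetric functions and polynomials [20]. Taking expectations under $k$ independent draws from $p$ maps the symmetric functions of $k$ records bijectively onto the homogeneous polynomials of degree $k$ in the $p(v)$.

Let $f$ always have mean zero, and let $Q_{x,m}$ be the polynomial of $\rho(x,m)f(x,m;\cdot)$. Populations with a single stratum give

$$
\sum_{x,m}p(x)s(m\mid x)Q_{x,m}(p)=0
$$

for all positive $p$ and $s$. Each $s(\cdot\mid x)$ varies freely, so $Q_{x,m}=Q_x$ does not depend on $m$. By homogeneity, $\sum_xp(x)Q_x=0$ is then a polynomial identity.

Change coordinates linearly so that the $I$ sums $p(x)=\sum_mp(x,m)$ are among them. Let $\partial_x$ denote differentiation with respect to $p(x)$. Let $Q_x^e$ be the part of $Q_x$ of degree $e$ in these $I$ coordinates, so that $\sum_xp(x)Q_x^e=0$ for each $e$. Differentiation of this identity, and Euler's formula, give respectively

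$$
\sum_{x'}p(x')\,\partial_xQ^e_{x'}=-Q^e_x,\qquad \sum_{x'}p(x')\,\partial_{x'}Q^e_x=eQ^e_x .
$$

It follows that $Q_x=\sum_{x'}p(x')K_{xx'}$, where

$$
K_{xx'}=\sum_e\frac{\partial_{x'}Q_x^e-\partial_xQ_{x'}^e}{e+1}=-K_{x'x}
$$

is homogeneous of degree $k-1$.

Let $H(x,x';\cdot)$ be the symmetric function with polynomial $K_{xx'}/k$. Then $\sum_jH(x,x_j;v_{-j})$ has polynomial $Q_x$, and so equals $\rho(x,m)f(x,m;\cdot)$. ∎

**Lemma 1.** *Let $B(w)$ be a matrix with entries polynomial in $w$. Suppose that $EB(W)$ has rank at least $d$ for some distribution with $S_0$ atoms in the closure of $\Theta$. Then this rank condition is generic, and any $S\ge S_0$ may be used in the definition.*

*Proof.* Choose a $d\times d$ minor that is nonzero at that distribution. For $S\ge S_0$ atoms, it is a nonzero polynomial in their weights and positions. It therefore vanishes only on a null set. In particular, it is nonzero at some population $\mu_1$ on $\Theta$.

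The minor is weakly continuous, so it is nonzero on an open set of populations. For any population $\mu$, its value at $(1-t)\mu+t\mu_1$ is a nonzero polynomial in $t$. This proves density. ∎

Let $\mathcal L$ be the linear span of the arrays $\ell_w$, $w\in\Theta$. Call a population *diverse* if $E(\ell_W\ell_W^{\mathsf T})$ has rank $\dim\mathcal L$. This property is generic, by Lemma 1 applied to atoms whose arrays form a basis of $\mathcal L$.

**Lemma 2.** *Let a diverse population have matched-set law $L$. Let $\tilde L$ be a law symmetric in the controls, under which $b$ satisfies (5). If $(\tilde L,b)$ is close enough to $(L,1/\rho)$, then $\tilde L$ is the matched-set law of a model with $\tilde\rho=1/b$.*

*Proof.* Work in the space of arrays symmetric in the controls. By Theorem 3(i), the orthogonal complement of $\mathcal L$ consists of the sums in (6). Hence $b(v_0)\tilde L\in\mathcal L$.

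With $c=P(Y=1)$, equation (8) shows that $z=c\,b\tilde L-E\ell_W$ is a small element of $\mathcal L$. By diversity, $E(\ell_W\ell_W^{\mathsf T})$ is invertible on $\mathcal L$. Thus $z=E(\ell_W\ell_W^{\mathsf T})\lambda$ for a small $\lambda$, and

$$
c\,b\tilde L=E\{(1+\ell_W^{\mathsf T}\lambda)\,\ell_W\}.
$$

The factor $1+\ell_w^{\mathsf T}\lambda$ is positive, because $\ell_w$ is bounded. Reweight the population by this factor, and replace $\rho$ by $1/b$. Multiply $\kappa$ by a constant small enough to keep risks below one. By (8), the new matched-set law is proportional to $\tilde L$, and hence equal to it. ∎

**Proof of Theorem 1.** Put $g=b\rho$ and

$$
\Delta_w^{xx'}(g)=\sum_ms(m\mid x)g(x,m)-\sum_ms(m\mid x')g(x',m).
$$

By (4), the matched equations for two controls are

$$
E\{\kappa\,p(x)p(x')\,\Delta_W^{xx'}(g)\,p(v)\}=0\quad\text{for all }x\ne x'\text{ and all }v. \tag{9}
$$

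For one control, the factor $p(v)$ is omitted.

This is a linear system in the $IJ$ values of $g$, and constants always solve it. By Lemma 1, parts (i) and (ii) each need just one distribution on the closure of $\Theta$ for which there are no other solutions. In both constructions we take $s(m\mid x)=p(m\mid x)$, a small constant $\kappa$, and equally likely strata. The mediator levels are $1,\dots,J$.

*Part (i).* Let genotype be uniform in every stratum. In a base stratum, $M=1$ always. For each $x$ and each $m\ge2$, add a stratum in which $M=m$ for genotype $x$, and $M=1$ for the other genotypes. There are $I(J-1)+1\le IJ$ strata.

A record $v=(x,m)$ with $m\geq2$ occurs in just one stratum. So (9) makes every $\Delta$ vanish in each added stratum. The equations with $v=(x,1)$ then make every $\Delta$ vanish in the base stratum.

The base stratum shows that the values $g(x,1)$ are all equal. The stratum added for $(x,m)$ shows that $g(x,m)$ has this same value.

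*Part (ii).* Label the genotypes modulo $I$. For each $x$ and each $j=1,\dots,J$, take a stratum containing only the genotypes $x$ and $x+j$, in equal proportions. In it, let $M=j$ for genotype $x$, and $M=1$ otherwise.

Two such strata could share their pair of genotypes only if $j+j'\equiv0\pmod I$. This is impossible, since $2\le j+j'\le2J<I$. The equation for the pair $(x,x+j)$ therefore involves a single stratum, and reads

$$
g(x,j)=g(x+j,1).
$$

Taking $j=1$ makes the values $g(x,1)$ equal. The other values of $j$ then make $g$ constant.

*Part (iii).* There are at most $I(I-1)/2$ independent equations. The solution space thus has dimension at least

$$
IJ-I(I-1)/2=J+(I-1)(J-I/2)\ge J .
$$

A candidate has the same controlled direct effects as the truth exactly when $g$ depends on $m$ alone. Such functions form a space $\mathcal N$ of dimension $J$.

Generically, some member of $\mathcal N$ is not a solution. To see this, apply Lemma 1 with $d=1$ to the system restricted to $\mathcal N$, using a single added stratum from part (i). In that event the solutions in $\mathcal N$ have dimension at most $J-1$, so there is a solution $g_1\notin\mathcal N$.

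Generically the population is also diverse. Apply Lemma 2 with $\tilde L=L$ and $b=(1+\epsilon g_1)/\rho$, for small $\epsilon\ne0$. This gives a model with the same law of pairs and a different direct effect. ∎

**Proof of Theorem 3(ii) and (iii).** The components of $f_{\theta_0}$ are linearly independent and $L$ is strictly positive, so $\Omega$ is nonsingular. When $G$ has full column rank, the law of large numbers makes the preliminary estimator consistent, and with it $\hat\Omega$. Since the equations are linear,

$$
\hat\theta-\theta_0=-(\hat G^{\mathsf T}\hat\Omega^{-1}\hat G)^{-1}\hat G^{\mathsf T}\hat\Omega^{-1}(\hat a+\hat G\theta_0).
$$

The last factor is the sample mean of $f_{\theta_0}$. The central limit theorem gives (ii).

For (iii), let the population be diverse. For $\theta$ near $\theta_0$, define

$$
\eta(\theta)=-\{E^*(f_\theta f_{\theta_0}^{\mathsf T})\}^{-1}E^*f_\theta,\qquad L_\theta=L\,\{1+f_{\theta_0}^{\mathsf T}\eta(\theta)\}.
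$$

This is a smooth family of positive probability laws, symmetric in the controls, with $L_{\theta_0}=L$. By construction, $f_\theta$ has mean zero under $L_\theta$. Lemma 2 therefore places $L_\theta$ in the causal model, with parameter $\theta$.

The score at $\theta_0$ is $-G^{\mathsf T}\Omega^{-1}f_{\theta_0}$, so the Fisher information is $G^{\mathsf T}\Omega^{-1}G$. The convolution theorem [21, Theorem 8.8] states that, in a smooth parametric model with nonsingular information, the limit law of a regular estimator is a convolution. One factor is the centred normal law whose variance is the inverse information. This proves (iii). ∎

## Appendix 2: General mediators

We prove Theorem 2. By (4), the census equations imply the matched equations. For the converse, let $b$ satisfy (5). Put $g=b\rho$, which is bounded, and fix $x\ne x'$.

*Part (a).* Take $h$ to be $T^{xx'}(b)$ computed from the second case and the second control. Then

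$$
\bar h(w)=p_w(x)p_w(x')D_w^{xx'}(b)/P(Y=1\mid W=w).
$$

Equations (4) and (5) give

$$
E\left[\frac{\{p_W(x)p_W(x')D_W^{xx'}(b)\}^2}{P(Y=1\mid W)}\right]=0,
$$

and (3) follows.

*Part (b).* Let $g_x(u)=E\{g(x,M)\mid X=x,U=u\}$ and $\delta=g_x-g_{x'}$. Writing $\alpha(\phi)$ for $\int\phi\,d\alpha$, we have

$$
D_w^{xx'}(b)=\kappa_0(w)\,\alpha_w(r_0\delta).
$$

The sharing assumption says that

$$
E\{\alpha_W(\phi)\alpha_W(\chi)\}=F\alpha(\phi\chi)+(1-F)\alpha(\phi)\alpha(\chi).
$$

By independence, the terms in $\kappa_0$ and the genotype frequencies factor out of (4) as a positive constant.

The choice $h=1$ gives $\alpha(r_0\delta)=0$. Next take $h=1(X_2=x'')\,g(x'',M_2)$, for which $\bar h(w)=p_w(x'')\alpha_w(g_{x''})$. This gives

$$
0=F\alpha(r_0\delta g_{x''})+(1-F)\alpha(r_0\delta)\alpha(g_{x''})=F\alpha(r_0\delta g_{x''}).
$$

Subtracting the equation for $x''=x'$ from that for $x''=x$ yields $\alpha(r_0\delta^2)=0$. Thus $\delta=0$ almost everywhere under $\alpha$. Since $\alpha=E\alpha_W$, the same holds under almost every $\alpha_W$, and (3) follows.

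*Part (c).* Now let $g_x(a)$ be the mean of $(r/\kappa)\,g(x,M)$ given $X=x$, in a stratum with $A_x=a$. Put $\delta=g_x(A_x)-g_{x'}(A_{x'})$, so that $D_W^{xx'}(b)=\kappa(W)\delta$. Let

$$
\omega=\kappa(W)\,p_W(x)^2p_W(x')^2>0 .
$$

Take $h=1(X_2=x,X_3=x')\,h_0(M_2)$, with $h_0$ an arbitrary bounded function. Equations (4) and (5) give

$$
E\big[\omega\,\delta\,E\{h_0(M)\mid X=x,A_x\}\big]=0 .
$$

So mixing the laws of $M$ by the signed measure $\nu(C)=E\{\omega\delta\,1(A_x\in C)\}$ produces the zero measure. In particular, $\nu$ has total mass zero. If $\nu$ were nonzero, its normalized positive and negative parts would be different distributions with the same mixture, contrary to assumption. Therefore $E(\omega\delta\mid A_x)=0$.

Exchanging $x$ and $x'$ in $h$ leaves $\omega$ unchanged, and gives $E(\omega\delta\mid A_{x'})=0$. Hence

$$
E(\omega\delta^2)=E\{\omega\delta\,g_x(A_x)\}-E\{\omega\delta\,g_{x'}(A_{x'})\}=0,
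$$

and (3) follows.

Under the final independence assumption of the theorem, use instead $h=1(X_2=x)h_0(M_2)$ and $h=1(X_2=x')h_0(M_2)$. The terms in $\kappa$ and the genotype frequencies factor out of (4), and the same argument applies with $\omega=1$. ∎
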